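# The Last Mistake Suffices: A Short Proof for Potential-based Online Learning with Abstentions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online binary classification in which the learner may abstain and some hypothesis errs at most $l$ times. The main theorem of Zhang and Chaudhuri [ZC16b] turns an admissible potential function into a learner with at most $k$ mistakes and at most $T_0$ abstentions, whenever a horizon $T_0$ computed from the potential exists.

We give a short proof that maintains no invariant and does not induct on the mistake budget. It discards everything before the last mistake and adds up the thresholds that follow. The printed statement needs two small repairs: a threshold index is off by one, and the lower bound on the potential should apply only to feasible histories. We justify both repairs and prove the theorem with the original values of $k$ and $T_0$.

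## 1 Introduction

A classifier that screens payments or patients can often refer a hard case to a person. Referrals take time, but errors may cost much more. The model of [SZB10] captures this by capping the number of mistakes and asking how few abstentions then suffice.

Zhang and Chaudhuri [ZC16b] treat this question, without assuming realizability, through the Generalized Weighted Majority Algorithm. The algorithm predicts a label when the potential of the opposite label is below a threshold, and otherwise abstains. Their Theorem 1 bounds its mistakes and abstentions for every admissible potential.

Our proof of that theorem rests on one observation. *A mistake bounds the potential from above, regardless of what happened earlier.* It is therefore enough to examine the abstentions after the last mistake. During these the budget is constant, and each consumes at least its threshold. If they continued past the horizon, they would consume more potential than the mistake could have left.

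The threshold printed in [ZC16b] makes the theorem false, as a three-hypothesis example shows (Remark 2). We prove the theorem with that index corrected, under the reading of admissibility explained in Section 2.3.

**Related Work.** The KWIK model [LLWS11] permits abstentions and no mistakes. [SZB10] adds a mistake budget and, for finite realizable classes, abstains when the minority vote exceeds a threshold. As we recall it, that analysis charges each abstention its threshold and inducts on the budget, restarting at the first mistake. The charging idea is theirs. [ZC16a] obtains binomial-sum bounds by analyzing an optimal learner in terms of the Extended Littlestone's Dimension, and then bounding that dimension by a tree shattering coefficient. The algorithm, the potentials and the theorem studied here are from [ZC16b]. The version available to us gives the intuition that mistakes and abstentions reduce the potential, but has no written proof. Remark 1 therefore compares our argument with the natural inductive proof.

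Binomial weights are due to [CFHW96]. The same sums solve the egg-drop puzzle [Boa04], and the one identity we use is a form of the classical hockey-stick identity. Recent work on abstention under adversarial injections [BEG+26, Mon26] concerns a different model, in which abstaining on an injected example is free.

## 2 Algorithm

### 2.1 Setting

In round $t$ the learner sees $x_t\in\mathcal X$, outputs $\hat y_t\in\{-1,+1,\perp\}$, and then learns $y_t\in\{-1,+1\}$. The round is a *mistake* if $\hat y_t=-y_t$ and an *abstention* if $\hat y_t=\perp$. In either case it is *nontrivial*. A $(k,d)$-SZB bound means at most $k$ mistakes and at most $d$ abstentions in total.

A *history* $S$ is a finite list of labeled examples, and $S+(x,y)$ is $S$ with one example appended. Let $e(h,S)$ count the errors of $h$ on $S$. Given a class $\mathcal H$ and an integer $l\ge0$, call $S$ *feasible* if $e(h,S)\le l$ for some $h\in\mathcal H$.

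**Assumption 1 ($l$-Mistake).** *Some $h\in\mathcal H$ errs at most $l$ times on the input sequence.*

In particular, every finite subsequence of the input is feasible. We write $\binom{r}{\le j}=\sum_{i=0}^{j}\binom ri$, which is $0$ for $j<0$.

### 2.2 Algorithmic Framework

The state consists of the number $c$ of nontrivial rounds so far, the history $S_c$ of those rounds, and the remaining mistake budget $m$.

**Algorithm 1** Generalized Weighted Majority ([ZC16b], with the threshold corrected)

*Input:* real-valued potentials $\{\Phi_{c,T}:0\le c\le T\}$ and an integer $k\ge0$.

1. Set $T_0=\min\left\{T\ge0:\binom{T+1}{\le k+1}>\Phi_{0,T+1}(\emptyset)\right\}$.
2. Set $c=0$, $S_0=\emptyset$ and $m=k$.
3. For $t=1,2,\ldots$:
   - Let $\theta=\binom{T_0-c}{\le m}$, and let $w(y)=\Phi_{c+1,T_0+1}(S_c+(x_t,y))$ for $y=\pm1$.
   - If $w(-1)<\theta$, predict $+1$. Otherwise, if $w(+1)<\theta$, predict $-1$. Otherwise, abstain.
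   - Receive $y_t$. After a mistake, decrease $m$ by one.
   - After a nontrivial round, set $S_{c+1}=S_c+(x_t,y_t)$ and increase $c$ by one.

The only change from [ZC16b] is that $\theta$ has $m$ in place of $m-1$.

### 2.3 Admissible Potential Functions

**Definition 1.** *The family $\{\Phi_{c,T}\}$ is* admissible *if it has the following two properties.*

1. *Lower bound: $\Phi_{c,T}(S)\ge1$ for every feasible $S$ of length $c\le T$.*
2. *Divisibility: for every $S$ of length $c<T$ and every $x\in\mathcal X$,*
$$\Phi_{c,T}(S)\ge\Phi_{c+1,T}(S+(x,-1))+\Phi_{c+1,T}(S+(x,+1)).$$

In [ZC16b] the lower bound is written for all $S$. Read literally, it combines with divisibility to give $\Phi_{0,T}(\emptyset)\ge2^T$, so $T_0$ would never exist. The examples in that paper use the feasible reading above. This reading asks less of the potential, so it loses no generality.

**Example: Binomial Potential.** For finite nonempty $\mathcal H$, let
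$$\Phi^{\rm bin}_{c,T}(S)=\sum_{h\in\mathcal H}\binom{T-c}{\le l-e(h,S)}.$$
If $S$ is feasible, some summand is at least $1$. Each $h$ errs on exactly one of $(x,-1)$ and $(x,+1)$, so Pascal's rule gives divisibility with equality. Hence the family is admissible.

### 2.4 Performance Guarantees

**Theorem 1.** *Suppose that Assumption 1 holds, that $\{\Phi_{c,T}\}$ is admissible, and that $T_0$ exists. Then Algorithm 1 makes at most $k$ mistakes and has at most $T_0$ nontrivial rounds. In particular, it has a $(k,T_0)$-SZB bound.*

*Proof.* Put $n=T_0+1$. Ignore the trivial rounds, which change nothing, and number the others $1,2,\ldots$, stopping after round $n$ if it occurs. Write $P_c=\Phi_{c,n}(S_c)$, so that $P_c\ge1$ by feasibility. Round $c$, entered with budget $m$, has threshold $\theta=\binom{n-c}{\le m}$. There are two kinds of round.

- A *mistake* leaves $P_c<\theta$, because the rejected label had weight below $\theta$.
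- An *abstention* gives $P_{c-1}-P_c\ge\theta$ by divisibility, because the wrong label had weight at least $\theta$.

With budget $0$ the threshold is $1$, so a mistake is impossible. Thus there are at most $k$ mistakes.

Suppose that round $n$ occurs. Let $m\ge0$ be the final budget, and let $r$ be the number of rounds after the last mistake, with $r=n$ if there is no mistake. These $r$ rounds are abstentions, with thresholds $\binom{r-1}{\le m},\ldots,\binom{0}{\le m}$. Therefore
$$\binom{r}{\le m+1}\;>\;P_{n-r}\;\ge\;1+\sum_{i=0}^{r-1}\binom{i}{\le m}\;=\;\binom{r}{\le m+1}.\tag{1}$$
The first inequality is the bound left by the last mistake, which was entered with budget $m+1$. If there is no mistake, it is the definition of $T_0$. The second adds the $r$ abstentions to $P_n\ge1$. The equality counts the subsets of $\{1,\ldots,r\}$ of size at most $m+1$: one is empty, and $\binom{i}{\le m}$ have largest element $i+1$.

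Since (1) is a contradiction, round $n$ never occurs. ∎

**Remark 1 (What is removed).** The natural inductive proof introduces the invariant $P_c<\binom{n-c}{\le m_c+1}$, where $m_c$ is the budget after round $c$. It checks the invariant initially, carries it through each mistake and each abstention, and then rules out the terminal states $m_c=-1$ and $c=n$.

Our proof shares the two one-round facts with that argument, and the equality in (1) is Pascal's rule in summed form. What disappears is the invariant, together with its propagation through a changing budget. The bound on nontrivial rounds is the single chain (1), at one fixed value of $m$. It uses divisibility only after the last mistake, and it needs no information about the potential before that mistake.

**Remark 2 (The printed threshold fails).** Take $k=1$, $l=0$, $\mathcal X=\{1,2,3\}$ and $\mathcal H=\{h_1,h_2,h_3\}$, where $h_i(x)=+1$ exactly when $x=i$. Then $\Phi^{\rm bin}$ counts the consistent hypotheses. Since $\binom{1}{\le2}=2\le3<4=\binom{2}{\le2}$, we have $T_0=1$.

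Present $(1,-1)$ and then $(2,-1)$, both of which agree with $h_3$. The weights $(w(-1),w(+1))$ are $(2,1)$ in the first round and $(1,1)$ in the second. The printed threshold $\binom{T_0-c}{\le m-1}$ equals $1$ in both rounds. The printed algorithm therefore abstains twice, exceeding $T_0$.

**Finite Classes.** Substituting the binomial potential gives the following bound.

**Corollary 1.** *Let $\mathcal H$ be finite, let Assumption 1 hold, and let $k\ge l$. With $\Phi^{\rm bin}$, Algorithm 1 makes at most $k$ mistakes and has at most*
$$\min\left\{T\ge0:\binom{T+1}{\le k+1}>|\mathcal H|\binom{T+1}{\le l}\right\}$$
*nontrivial rounds.*

*Proof.* The two sides of the inequality are polynomials in $T$ with positive leading coefficients, of degrees $k+1$ and $l$ respectively. Since $k+1>l$, the minimum exists. It equals $T_0$, so Theorem 1 applies. ∎

For $l=0$ the bound is $\max\{t:\binom{t}{\le k+1}\le|\mathcal H|\}$. This recovers the finite-class guarantee of [ZC16a, Corollary 1] without extended mistake trees.

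## 3 Conclusions and Future Work

With its threshold corrected, the Generalized Weighted Majority Algorithm can be analyzed from its last mistake onward. The thresholds from that point to the horizon, plus the one unit of potential that must survive, add up exactly to the threshold at that mistake. We leave two questions.

1. Is there a similar argument for randomized learners, where a mistake need not certify that the potential is small?
2. Can the argument be adapted to bandit feedback, where the learner may not observe which label's potential survives?
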